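\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On Sojourn Time Tails in Finite Population Processor Shared Queues with General Service and Think Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the exponential decay rate of the sojourn time in a processor-shared queue with $N$ users, when neither service nor think times need be exponential. The service law has an exponential tail and a steep moment generating function, and the think law has finite mean. We give explicit two-sided bounds on the rate, which agree to leading order as $N\to\infty$. At traffic intensity $\rho<1$ the tail decays at the $M/G/1$ rate for $1\ll t\ll N$, but at a $GI/GI/1$ rate, set by the think law, for $t\gg N$. For $\rho-1=O(N^{-1/3})$ and think times of finite variance, the leading term depends on the laws only through the tail exponent and the sum of the variances. For phase-type laws we also find the fluctuation correction, as one integral valid across all three traffic regimes. The exponential case proves expansions of the dominant eigenvalue that Zhen and Knessl obtained formally.

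\medskip
\noindent\textbf{Keywords:} Finite population, processor sharing, decay rate, insensitivity, asymptotics.
\end{abstract}

\section{Introduction}

Under processor sharing (PS) a server divides its capacity equally among the jobs present. In the finite population model the jobs come from $N$ users, each of whom thinks for a random time, submits a job, waits for it to finish, and starts again. This is the classical model of terminals attached to a time-shared computer. Its stationary queue length is insensitive, meaning that it depends on the service and think laws only through their means \cite{KEL,ZAC}. The distribution of the sojourn time $\V$ is not, and no closed form for it is known for general $N$ even when both laws are exponential.

The exponential model was analyzed for large $N$ by Mitra and Morrison \cite{MM1,MM2,MOR}. Zhen and Knessl \cite{ZK} studied the spectrum of its $N\times N$ matrix, whose dominant eigenvalue $-\nu_0$ governs the tail of $\V$. With $\rho$ the traffic intensity, they found that $\nu_0\to(1-\sqrt\rho)^2$ for $\rho<1$, that $\nu_0\sim\rho/[(\rho-1)N]$ for $\rho>1$, and that a transition occurs for $\rho-1=O(N^{-1/3})$. Zhen, van Leeuwaarden and Knessl \cite{ZLK} treated many further space and time scales. Both papers use formal matched expansions of a birth--death equation, which is not available for other laws. For the open $GI/GI/1$-PS queue, Mandjes and Zwart \cite{MZ} showed under light-tail conditions that the sojourn time and the busy period have the same decay rate. We know of no corresponding result for a finite population with general laws.

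In this paper we determine the decay rate, asymptotically in $N$, for service laws with an exponential tail (condition (\ref{A}) below) and any think law with finite mean. The three regimes of \cite{ZK} persist, and they depend on the laws in different ways. For $\rho>1$ the leading term involves only the exponent of the service tail. In the transition range, assuming finite variances, it also involves their sum. For $\rho<1$ it involves the transform of the think law, even though the arrivals are locally Poisson. The usual replacement of a large population by a Poisson source therefore gives, in general, the wrong exponent in the far tail. This cannot be seen in the exponential model, where the two exponents coincide. For phase-type laws we also obtain the term which in \cite{ZK} comes from the Hermite equation.

Our approach is to tilt both laws exponentially, as is done in \cite{MZ} for the open queue. The tilted system is again an insensitive network. For the right tilt, all that remains of the likelihood ratio is a nonnegative potential that vanishes at the equilibrium point of that network. Positivity then gives one bound and insensitivity gives the other. For phase-type laws we construct an approximate eigenvector from a Riccati equation and control the error by Lyapunov functions. We do not treat the higher eigenvalues.

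Section 2 defines the model, and section 3 states the results. The proofs are in section 4, and section 5 gives a short numerical comparison.

\section{Statement of the problem}

Let $B$ and $T$ be strictly positive random variables with mean one. There are $N\ge2$ customers. Service requirements are distributed as $B$, think times are distributed as $NT/\rho$, and all are independent. The server works at unit rate. Throughout we assume that, for some $0<\eta<\infty$,
\begin{equation}\label{A}
\log\Pr[B>x]=-\eta x+o(x)\quad(x\to\infty),\qquad \E[Be^{\eta B}]=\infty .
\end{equation}
A job of size $B$ stays between $B$ and $NB$ time units, so heavier or lighter tails would give decay rate $0$ or $\infty$. Where stated, we also assume that $B$ has a positive $C^1$ density $p_B$ on $(0,\infty)$ with
\begin{equation}\label{D}
|p_B'(x)|\le C(1+1/x)\,p_B(x).
\end{equation}
Gamma and phase-type laws satisfy both conditions. For the standard properties of phase-type laws see \cite{ASM}.

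A tagged customer arrives at time $0$. Let $Q(t)$ be the number at the processor, including this customer, in the system in which this customer never leaves. The initial state has the law $\pi^0$ seen by an arrival in equilibrium \cite{KEL,SEV}, namely
\begin{equation}\label{pi0}
\Pr[Q(0)=m]\propto\frac{(\rho/N)^{m}}{(N-m)!},\qquad 1\le m\le N,
\end{equation}
with the residual service and think times of the others drawn independently from their stationary-excess laws. By time $t$ the tagged customer has received the service $S(t)=\int_0^t ds/Q(s)\le t$. Conditioning on $S(t)$ gives
\begin{equation}\label{FK}
\Big|\log\Pr[\V>t]-\log\E e^{-\eta S(t)}\Big|\le r(t):=\sup_{0\le x\le t}\big|\log\Pr[B>x]+\eta x\big|=o(t).
\end{equation}
We let $\nu=\nu(N,\rho)$ denote any limit point of $-t^{-1}\log\Pr[\V>t]$ as $t\to\infty$. Every statement about $\nu$ applies to all limit points. For phase-type laws the limit exists, and for exponential laws it is the $\nu_0$ of \cite{ZK}.

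For $0\le\theta<\eta$ put $\varphi(\theta)=\E e^{\theta B}$ and define $\chi(\theta)$ by
\[
\varphi(\theta)\,\E e^{-\chi(\theta)T}=1 .
\]
The tilted variables $\tilde B$ and $\tilde T$ have the laws $\varphi^{-1}e^{\theta x}\Pr[B\in dx]$ and $\varphi e^{-\chi x}\Pr[T\in dx]$. By (\ref{A}), $\chi'=\E\tilde B/\E\tilde T$ increases strictly from $1$ to $\infty$. Our basic quantity is
\begin{equation}\label{Lam}
\Lambda=\max_{0<\theta<\eta}\Big\{\theta-\rho\chi(\theta)+2\sqrt{\rho\chi(\theta)(\eta-\theta)/N}\Big\}.
\end{equation}
The function $q=\sqrt{N(\eta-\theta)/(\rho\chi(\theta))}$ decreases from $\infty$ to $0$, and the expression in braces has derivative $1-1/q-\rho\chi'(1-q/N)$. This is positive for $q\ge N$, negative for $q\le1$, and decreasing in $\theta$ in between. The expression is thus unimodal, and its maximizer has $1<q<N$.

From now on $\theta,\varphi,\chi,q,\tilde B,\tilde T$ refer to this maximizer. We set
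\[
b=\E\tilde B,\qquad \tau=\E\tilde T/\rho,\qquad v=N\tau/b,\qquad \kappa=(\eta-\theta)/q^3 .
\]
The vanishing of the derivative says that the tilted system is in flow balance at $Q=q$:
\begin{equation}\label{bal}
a:=\frac{1-1/q}{b}=\frac{1-q/N}{\tau}.
\end{equation}

The laws of $B$ and $T$ are fixed, and $\rho$ ranges over a compact subset of $(0,\infty)$. Positive constants $c,C$ depend only on these data, and $\asymp$ denotes equality up to such constants. Choose $\theta_1<\eta$ with $\rho\chi'(\theta_1)\ge2$ for all these $\rho$. If $\theta\ge\theta_1$ then $q\le C\sqrt N$, which contradicts (\ref{bal}) for large $N$. For bounded $N$, the inequalities $q>1$ and $\chi\ge\theta$ give $\theta<\eta N/(N+\rho)$. Hence
\begin{equation}\label{unif}
\eta-\theta\ge c,\qquad q\ge c\sqrt N,\qquad \kappa\asymp q^{-3},\qquad b\asymp\tau\asymp1,\qquad v\asymp N,
\end{equation}
and $a\asymp1$ for large $N$.

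\section{Summary of results}

We begin with two results that hold for all $\rho$, and then specialize them to the three cases.

\begin{theorem}\label{T1}
Assume (\ref{A}) and let $\Delta=\kappa\min(q^2,3v)$. For all $N\ge2$ and $t\ge0$,
\begin{equation}\label{two}
-(\Lambda+\Delta)t-CN-r(t)\le\log\Pr[\V>t]\le-\Lambda t+CN\log(2+t/N)+r(t).
\end{equation}
In particular $\Lambda\le\nu\le\Lambda+\Delta$. If (\ref{D}) holds, then also $\nu\le\Lambda+Cq^{-3/2}$.
\end{theorem}

Convexity gives $\chi\le\theta\chi'$, and so (\ref{bal}) yields $\Lambda=\eta/q+\theta(1-1/q)-\rho\chi(1-q/N)\ge\eta/q$. Thus $\Delta/\Lambda\le CN/q^2$, which tends to zero along sequences with $\theta\to0$. If $\theta$ stays away from zero, strict convexity gives $\Lambda\ge c$, while $\Delta\to0$. Hence $\nu\sim\Lambda$ as $N\to\infty$, uniformly in $\rho$.

To describe $\nu-\Lambda$, let $G(s)=\E e^{-sq\tilde B}$ and $F(s)=\E e^{-sN\tilde T/\rho}$, and set
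\begin{equation}\label{Xi}
\Xi(s)=\frac1{1-G(s)}+\frac1{1-F(s)}-1-\frac a{qs},\qquad D(\omega)=\frac{2a}{\omega^2}\,\Re\frac1{\Xi(i\omega)},
\end{equation}
\begin{equation}\label{EE}
\mathcal E=\frac1{4\pi}\int_{-\infty}^\infty\log\big[1+2\kappa D(\omega)\big]\,d\omega .
\end{equation}

\begin{theorem}\label{T2}
Let $B$ and $T$ be of phase type. As $N\to\infty$, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
\[
\nu=\Lambda+(1+o(1))\,\mathcal E,\qquad \mathcal E\asymp\min(q^{-3/2},Nq^{-3}).
\]
\end{theorem}

The bounds of Theorem \ref{T1} on $\nu-\Lambda$, taken together, are therefore of the correct order. The function $D$ is the spectral density of the linearized queue length in the tilted system. The integral (\ref{EE}) has the Szeg\H{o}--Kac form known for quadratic functionals of Gaussian processes \cite{KAC}. We do not prove Theorem \ref{T2} beyond phase-type laws.

\subsection{The case $\rho<1$}

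Let $\theta_*$ solve $\rho\chi'(\theta_*)=1$, put $\chi_*=\chi(\theta_*)$, and define
\[
\nu_*=\theta_*-\rho\chi_*,\qquad c_1=2\sqrt{\rho\chi_*(\eta-\theta_*)},\qquad
c_2=\sqrt{\frac{2\varphi'(\theta_*)}{\varphi''(\theta_*)}}\;\frac{(\rho\chi_*)^{3/4}}{(\eta-\theta_*)^{1/4}} .
\]

\begin{theorem}\label{T3}
Fix $\rho<1$ and assume (\ref{A}). Then $\nu=\nu_*+O(N^{-1/2})$. If (\ref{D}) holds, then $\nu=\nu_*+c_1N^{-1/2}+O(N^{-3/4})$. If $B$ and $T$ are of phase type, then
\[
\nu=\nu_*+c_1N^{-1/2}+c_2N^{-3/4}+o(N^{-3/4}).
\]
\end{theorem}

For exponential laws $\eta=1$, $\chi=\theta/(1-\theta)$ and $\theta_*=1-\sqrt\rho$. The coefficients become $(1-\sqrt\rho)^2$, $2\sqrt\rho\,(1-\sqrt\rho)^{1/2}$ and $\sqrt\rho\,(1-\sqrt\rho)^{3/4}$. These are the first three of the four terms given in \cite{ZK}.

The limit $\nu_*$ is the rate found in \cite{MZ} for the open queue with \emph{interarrival} times $T/\rho$. Poisson arrivals would instead give $\nu_P=\max_{0<\theta<\eta}\{\theta-\rho(\varphi(\theta)-1)\}$. Both rates occur.

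\begin{theorem}\label{T4}
Fix $\rho<1$, assume (\ref{A}), and let $N,t\to\infty$. Then
\[
-\frac1t\log\Pr[\V>t]\to\begin{cases}\nu_P,& t/N\to0,\\ \nu_*,& t/N\to\infty.\end{cases}
\]
\end{theorem}

For constant think times $\chi=\log\varphi<\varphi-1$, so $\nu_*>\nu_P$. For a nontrivial mixture of exponentials Jensen's inequality gives $\chi>\varphi-1$, so $\nu_*<\nu_P$. In that case the finite population has a heavier tail than the Poisson model. The mechanism is familiar from superpositions of independent renewal processes, which look Poisson only over short times \cite{SW}. We do not determine the crossover at $t\asymp N$.

\subsection{The case $\rho>1$}

Let $\sigma_B^2$ and $\sigma_T^2$ be the variances of $B$ and $T$, and let $\sigma^2=\sigma_B^2+\sigma_T^2$.

\begin{theorem}\label{T5}
Fix $\rho>1$ and assume (\ref{A}). Then $\nu\sim\eta\rho/[(\rho-1)N]$. If $B$ and $T$ are of phase type, then
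\begin{equation}\label{over}
\nu=\frac{\eta\rho}{(\rho-1)N}-\frac{\sigma^2\eta^2\rho^2}{2(\rho-1)^4N^2}+o(N^{-2}).
\end{equation}
\end{theorem}

\subsection{The case $\rho\approx1$}

Let $\rho=1+\gamma N^{-1/3}$ with $\gamma$ fixed. Define $A>0$ and $f(\gamma)$ by
\[
\gamma-A+\frac{\sigma^2\eta}{A^2}=0,\qquad f(\gamma)=\frac\eta A+\frac{\sigma^2\eta^2}{2A^4}.
\]

\begin{theorem}\label{T6}
Assume (\ref{A}) and $\E T^2<\infty$. Then $\nu\sim f(\gamma)N^{-2/3}$. If $B$ and $T$ are of phase type, with third cumulants $k_B$ and $k_T$, then $\nu=f(\gamma)N^{-2/3}+(g_0+g_1)N^{-1}+o(N^{-1})$, where
\begin{align*}
g_0&=\eta-\frac{\eta+\sigma^2\eta^2}{A^3}+\Big(\frac{\sigma^2\sigma_B^2}2-\frac{k_B-k_T}6\Big)\frac{\eta^3}{A^6},\\
g_1&=\frac1{4\pi}\int_{-\infty}^\infty\log\bigg\{1+\frac{4\eta}{A^3\omega^2}\,\Re\bigg[\Big(\frac{\E B^2}2+\frac{\E e^{-i\omega T}}{1-\E e^{-i\omega T}}\Big)^{-1}\bigg]\bigg\}\,d\omega .
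\end{align*}
\end{theorem}

For exponential laws $f=A^{-1}+A^{-4}$, $g_0=1-3A^{-3}+A^{-6}$ and $g_1=\frac12(\sqrt{1+4A^{-3}}-1)$, in agreement with \cite{ZK}. Their transition function $f$ is thus universal up to a change of scale. The next term is not, as it involves the whole characteristic function of $T$.

\section{Derivations}

We prove Theorem \ref{T1} in subsections 4.1--4.2, Theorem \ref{T2} in 4.3--4.5, and Theorems \ref{T3}--\ref{T6} in 4.6.

\subsection{General laws}

Let $W_t$ be the total residual work of the untagged customers. Let $R_t$ be their total residual think time, in units of $N/\rho$. The service requirements drawn during $(0,t]$ add up to $W_t-W_0+t-S(t)$. The copies of $T$ drawn add up to $R_t-R_0+\rho\int_0^t(1-Q/N)\,ds$. The numbers of draws of the two kinds differ by $Q(t)-Q(0)$.

Let $P$ be the law of the system and $\tilde P$ its law when the draws are from $\tilde B$ and $\tilde T$. Each draw contributes a factor $\varphi e^{-\theta B}$ or $\varphi^{-1}e^{\chi T}$ to $dP/d\tilde P$. For a given initial state, and on the history up to time $t$, we obtain from $\rho\chi/N=(\eta-\theta)/q^2$ that
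\begin{equation}\label{LR}
e^{-\eta S(t)}\frac{dP}{d\tilde P}=e^{-\Lambda t}\,\frac{H_0}{H_t}\,e^{-\mathcal U_t},
\end{equation}
where
\[
H_t=\varphi^{-Q(t)}e^{\theta W_t-\chi R_t},\qquad \mathcal U_t=\int_0^tU(Q(s))\,ds,\qquad U(Q)=\kappa q\,\frac{(Q-q)^2}{Q}\ge0 .
\]

\paragraph{Upper bound.} We have $H_0/H_t\le\varphi^Ne^{\theta W_0}e^{\chi(R_t-R_0)}$. Give customer $i$ its own sequence $T_{i1},T_{i2},\dots$, and let $n_i$ be the first index at which the partial sums exceed $\rho t/N$. The customer starts at most $n_i$ new think times by time $t$, so
\[
e^{\chi(R_t-R_0)}\le\prod_i\sum_{k\le n_i}e^{\chi T_{ik}} .
\]
The factors are independent of each other and of the initial state. By Wald's identity each has tilted mean $\varphi\,\tilde\E n_i\le C(1+t/N)$. Also $\pi^0(e^{\theta W_0})\le C^N$. Dropping $\mathcal U_t$ from (\ref{LR}) and using (\ref{FK}) proves the upper bound in (\ref{two}).

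\paragraph{Insensitivity.} Put $\lambda(m)=(N-m)/v$ and $\mu(m)=1-1/m$, so that $\lambda(q)=\mu(q)$ by (\ref{bal}). We use the following case of \cite[Theorem 2]{ZAC}, which holds for arbitrary laws with finite means. Suppose that in the tilted system each untagged job is served at rate $\beta(Q)/Q$, where $\beta>0$. Then a stationary law is obtained by giving $Q$ the distribution that satisfies
\begin{equation}\label{ins}
\pi(m+1)\beta(m+1)\mu(m+1)=\pi(m)\lambda(m)
\end{equation}
and drawing the residual times independently from their stationary-excess laws. We write $\tilde\pi$ for this law when $\beta\equiv1$.

\begin{lemma}\label{L1}
We have $\tilde\pi(U)\le\kappa q^2$. If $q^2>v$, then $\tilde\pi(U)\le\kappa v(q^2+v)/(q^2-v)$. Hence $\tilde\pi(U)\le\Delta$.
\end{lemma}

\begin{proof}
By (\ref{ins}), $\tilde\pi[(\mu-\lambda)(Q-q)]=\tilde\pi(\lambda)=\tilde\pi(\mu)\le1$. Since $\mu-\lambda=(Q-q)[1/(qQ)+1/v]$, the first bound follows.

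Next write $\tilde\pi(m)=mp(m)/\bar m$, where $p$ is a probability distribution with mean $\bar m$. Then $(N-m)p(m)=vp(m+1)$. Summing this against $1$ and against $m$ gives $\bar m\ge N-v$ and $p(Q^2)=(N-v)\bar m+v$. By (\ref{bal}), $N-v=q-v/q$. Therefore
\[
\tilde\pi\Big[\frac{(Q-q)^2}Q\Big]=\frac{p[(Q-q)^2]}{\bar m}=(q^2+v)\Big(\frac1{\bar m}-\frac1q\Big)\le\frac vq\cdot\frac{q^2+v}{q^2-v}.
\]
The last assertion follows on using this bound when $q^2\ge3v$.
\end{proof}

\paragraph{Lower bound.} The marginals of $Q$ under $\pi^0$ and $\tilde\pi$ are at least $C^{-N}$. The ratio of the tilted to the original excess density is at most $Ce^{2\eta x}$ for a service time and at most $C$ for a think time. Thus $d\pi^0/d\tilde\pi\ge C^{-N}e^{-2\eta W_0}$. From here on $\tilde P$ is started from $\tilde\pi$. Then (\ref{LR}) gives
\begin{equation}\label{low}
\E e^{-\eta S(t)}\ge e^{-\Lambda t}\,\tilde\E e^{-\Gamma_t-\mathcal U_t},\qquad \Gamma_t=C(N+W_0+W_t)+\chi R_0 .
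\end{equation}
By stationarity, (\ref{unif}) and the bound $\chi\E\tilde T^2\le\varphi\,\E T$, we have $\tilde\E\Gamma_t\le CN$. Jensen's inequality and Lemma \ref{L1} now prove the lower bound in (\ref{two}). They also show that $\nu-\Lambda\le\tilde\pi(U)$.

\subsection{Smooth service densities}

Assume (\ref{D}). We may take $N$ large. For a small $s\in(0,1)$ that does not depend on $N$, the quantity $\tilde\E e^{s\Gamma_t/(1-s)}$ is bounded in $t$. H\"older's inequality gives
\[
\tilde\E e^{-\mathcal U_t}\le\tilde\E e^{-s\,\mathcal U_t}\le\big(\tilde\E e^{-\Gamma_t-\mathcal U_t}\big)^s\big(\tilde\E e^{s\Gamma_t/(1-s)}\big)^{1-s}.
\]
By (\ref{low}) it suffices to show that $-\log\tilde\E e^{-\mathcal U_t}\le Cq^{-3/2}t+O(1)$ as $t\to\infty$.

We hold $Q$ near $q$ by changing the speed of the server, which preserves insensitivity. Put $\epsilon=q^{-3/4}$, and let $\beta(m)=e^{\epsilon}$ for $m>q$ and $\beta(m)=e^{-\epsilon}$ for $m\le q$. Let $P'$ be the corresponding stationary system. By (\ref{ins}), the ratio $\pi(m+1)/\pi(m)$ is at most $e^{-\epsilon}$ for $m\ge q$ and at least $e^{\epsilon}$ for $m+1\le q$. So $P'[|Q-q|>k+1]\le e^{-\epsilon k}$ for integers $k\ge0$. Splitting at $Q=q/2$, we get
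\begin{equation}\label{pin}
\E'U(Q)\le C\kappa\epsilon^{-2}+Ce^{-\epsilon q/2}\le Cq^{-3/2}.
\end{equation}

It remains to bound a relative entropy. Let $\tilde p$ and $h$ be the density and hazard rate of $\tilde B$. Attach an attained service to each initial job, so that its attained and residual amounts have joint density $\tilde p(x+y)/b$. We observe the initial attained amounts and residual think times, the later think times, and the completion epochs of each customer. We do not observe residual work. On these observations $P'$ and $\tilde P$ differ only in the law of $Q(0)$ and in the completion intensities. For a given job these are $\beta(Q)h(x')/Q$ and $h(x)/Q$, where $x'$ and $x$ are its attained service computed from the observed path at the two speeds. Clearly $|\log(x'/x)|\le\epsilon$.

The density $\tilde p$ also satisfies (\ref{D}). Hence $h(x)=-\int_x^\infty\tilde p'\big/\int_x^\infty\tilde p$ and $(\log h)'=\tilde p'/\tilde p+h$ are both $O(1+1/x)$. The logarithm $\delta$ of the ratio of the two intensities thus satisfies $|\delta|\le C\epsilon(1+x')$. At a completion under $P'$, $x'$ is the size of the job. By the likelihood formula for point processes \cite{BRE}, the entropy of $P'$ relative to $\tilde P$ on $[0,t]$ is
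\[
O(1)+\E'\sum_{\rm completions}(\delta-1+e^{-\delta})\le O(1)+Ct\,\epsilon^2\,\E\big[(1+\tilde B)^2e^{C\epsilon\tilde B}\big]\le O(1)+Cq^{-3/2}t .
\]
Here we extended the sum to all jobs present at some time in $[0,t]$ and used Wald's identity. The expected number of arrivals is at most $(e^\epsilon t+\E'W_t)/b$. By Jensen's inequality, $-\log\tilde\E e^{-\mathcal U_t}$ is at most this entropy plus $\E'\mathcal U_t$. With (\ref{pin}) this completes the proof of Theorem \ref{T1}.

\subsection{Phase-type laws: the Gaussian problem}

Let $B$ and $T$ be of phase type, with all phases reachable, and let $N$ be large. States are row vectors, and subscripts $B,T$ denote the blocks of service and think phases. Let $K^0$ be the generator of the phase of one customer who alternates between durations $B$ and $T/\rho$. Put $d_i=\varphi^{-1}\E_ie^{\theta B}$ in a service phase and $d_i=\E_ie^{-\chi T}$ in a think phase, where $\E_i$ starts the duration in phase $i$. Then $d$ is a right null vector of $K^0+\theta I_B-\rho\chi I_T$, and
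\[
K=\diag(d)^{-1}(K^0+\theta I_B-\rho\chi I_T)\diag(d)=\begin{pmatrix}K_B&r_B\alpha_T\\ r_T\alpha_B&K_T\end{pmatrix}
\]
is the corresponding generator for $\tilde B$ and $\tilde T/\rho$. Here $\alpha_B,\alpha_T$ are the entrance laws and $r_B,r_T$ are the columns of exit rates. The matrix $K$ is irreducible, and by (\ref{unif}) its nonzero off-diagonal entries are $\asymp1$.

Let $x_i$ count the untagged customers in phase $i$, and put $z=(x_B/Q,\,x_T/N)$. The tilted system has generator
\[
\mathcal L\Psi(x)=\sum_{i\ne j}z_iK_{ij}\big[\Psi(x-e_i+e_j)-\Psi(x)\big].
\]
If $\mathcal L^0$ is the same with $K^0$, conjugation by $\prod_id_i^{x_i}$ turns $\mathcal L^0-\eta/Q$ into $\mathcal L-U-\Lambda$. By (\ref{FK}) and the Perron--Frobenius theorem, the limit $\nu$ exists, and $-(\nu-\Lambda)$ is the Perron eigenvalue of
\[
\mathbf A=\mathcal L-U .
\]
The jump rates of $\mathcal L$ and the potential $U$ are bounded uniformly in $N$.

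\paragraph{Linearization.} Let $z^*=a\big(\alpha_B(-K_B)^{-1},\alpha_T(-K_T)^{-1}\big)$. Then $z^*K=0$, $z^*_i\asymp1$, and the two blocks have sums $1-1/q$ and $1-q/N$. Put
\[
x^*=(qz_B^*,Nz_T^*),\qquad \xi=x-x^*,\qquad y=Q-q=\xi_B\mathbf 1,\qquad u=\xi_B-yz_B^* .
\]
The vector $\xi$ lies in the hyperplane $\mathbb H$ of vectors with zero sum. Its drift is $\zeta K$, where
\[
\zeta=z-z^*=(u/Q,\ \xi_T/N).
\]
Let $\zeta^0=(u/q,\xi_T/N)$ and define $M$ by $\xi M=\zeta^0K$. With $Z=\diag(z^*)$, the covariance of the jumps at $x^*$ is
\[
\Sigma=\sum_{i\ne j}z_i^*K_{ij}(e_j-e_i)^{\top}(e_j-e_i)=-(ZK+K^{\top}Z).
\]
We regard $M$, $ZK$ and $\Sigma$ as operators on $\mathbb H$. There $\Sigma\ge cI$, by irreducibility.

The form $\xi\mathcal H\xi^{\top}=\sum_i\xi_i^2/x_i^*-y^2/q$ is positive definite, because $x_B^*\mathbf 1=q-1$. Direct substitution gives $M=\mathcal HZK$, and hence $M^{\top}\mathcal H^{-1}+\mathcal H^{-1}M=-\Sigma$ on $\mathbb H$. So $M$ is stable, and the Ornstein--Uhlenbeck process with drift $\xi M$ and diffusion matrix $\Sigma$ has stationary covariance $\mathcal H^{-1}$. Minimizing the form for fixed $y$ shows that, for this process, $\E[\xi\,|\,y]=y(\bar\alpha_B,-\bar\alpha_T)$ and $y$ has variance $\bar v$, where
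\[
\bar\alpha_B=\frac{z_B^*}{ab},\qquad\bar\alpha_T=\frac{z_T^*}{a\tau},\qquad\frac1{\bar v}=\frac1{q(q-1)}+\frac1{N-q}\asymp\frac1N .
\]

\begin{lemma}\label{L2}
The spectral density of $y$ in this process is $D(\omega)$, and $D(\omega)\asymp(\omega^2+N^{-2})^{-1}$. Consequently $\mathcal E\asymp\min(q^{-3/2},Nq^{-3})$, and $\mathcal E\sim\kappa v$ if $q/N^{2/3}\to\infty$.
\end{lemma}

\begin{proof}
The spectral density is $2\bar v\,\Re\,\hat y(i\omega)$, where $\hat y$ is the Laplace transform of $y$ along the solution of $\dot\xi=\xi M$ that starts at $(\bar\alpha_B,-\bar\alpha_T)$. With $j_+=\zeta_T^0r_T$ and $j_-=\zeta_B^0r_B$, this system reads
\[
\dot\xi_B=\xi_BK_B/q+(j_++ay/q)\alpha_B,\qquad\dot\xi_T=\xi_TK_T/N+j_-\alpha_T,\qquad\dot y=j_+-j_- .
\]
The entrance laws $\bar\alpha_B,\bar\alpha_T$ represent the stationary-excess distributions. Transforming the three equations therefore gives
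\[
s\hat y=1-\frac{1-G}{qbs}+(1-G)\Big(\hat\jmath_++\frac{a\hat y}q\Big),\qquad
\hat\jmath_+=F\hat\jmath_--\frac{1-F}{N\tau s},\qquad s\hat y-1=\hat\jmath_+-\hat\jmath_- .
\]
Eliminating $\hat\jmath_\pm$, we find
\[
(1-s\hat y)\,\Xi(s)=\frac1s\Big(\frac1{q^2b}+\frac1{N\tau}\Big)=\frac a{\bar vs}.
\]
This gives $2\bar v\,\Re\,\hat y(i\omega)=D(\omega)$.

On the imaginary axis $(1-G)^{-1}-(qbs)^{-1}$ and $(1-F)^{-1}-(N\tau s)^{-1}$ are bounded, so $\Xi=a/(\bar vs)+O(1)$. Moreover
\[
2\Re\,\Xi=\frac{1-|G|^2}{|1-G|^2}+\frac{1-|F|^2}{|1-F|^2}\asymp1 .
\]
Indeed, each fraction is a positive continuous function of $\theta$ and of the scaled frequency, which tends to a squared coefficient of variation at $0$ and to $1$ at infinity. This proves the estimate for $D$. The order of $\mathcal E$ follows from
\begin{equation}\label{int}
\int_{-\infty}^\infty\log\frac{\omega^2+k_1^2}{\omega^2+k_2^2}\,d\omega=2\pi(k_1-k_2),\qquad k_1,k_2\ge0 .
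\end{equation}
If $q/N^{2/3}\to\infty$, then $\sup\kappa D\to0$, and so $\mathcal E\sim(\kappa/2\pi)\int D=\kappa\bar v\sim\kappa v$.
\end{proof}

\paragraph{The Riccati equation.} Write $y=\xi\mathbf y^{\top}$ with $\mathbf y\in\mathbb H$. Since $M$ is stable and $\Sigma>0$, the equation
\begin{equation}\label{Ric}
M\mathbf P+\mathbf PM^{\top}-\mathbf P\Sigma\mathbf P+2\kappa\,\mathbf y^{\top}\mathbf y=0
\end{equation}
has a symmetric solution $\mathbf P\ge0$ for which $M_1=M-\mathbf P\Sigma$ is stable \cite{LR}. It implies Kalman's identity \cite{KAL},
\[
(s-M_1)\Sigma^{-1}(-s-M_1)^{\top}=(s-M)\Sigma^{-1}(-s-M)^{\top}+2\kappa\,\mathbf y^{\top}\mathbf y .
\]
Taking determinants gives $|\det(i\omega-M_1)/\det(i\omega-M)|^2=1+2\kappa D(\omega)$. We integrate the logarithm, applying (\ref{int}) to the real parts of the eigenvalues, and obtain
\begin{equation}\label{trace}
\mathcal E=\tfrac12(\tr M-\tr M_1)=\tfrac12\tr(\Sigma\mathbf P).
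\end{equation}
In particular $\|\mathbf P\|\le C\mathcal E$. As a quadratic form, (\ref{Ric}) reads
\begin{equation}\label{HJ}
\zeta^0K\mathbf P\xi^{\top}=\tfrac12\xi\mathbf P\Sigma\mathbf P\xi^{\top}-\kappa y^2 .
\end{equation}
Our approximate eigenvector is $\Psi_0=e^{-\Phi(\xi)}$, with $\Phi(\xi)=\frac12\xi\mathbf P\xi^{\top}$.

By passing to subsequences, it suffices to prove Theorem \ref{T2} when $q/N^{2/3}$ is bounded and when it tends to infinity.

\subsection{Phase-type laws: $q=O(N^{2/3})$}

Here constants may depend on the bound for $q/N^{2/3}$. We prove that
\begin{equation}\label{goal}
|\nu-\Lambda-\mathcal E|\le C(\log N)^6q^{-7/4},
\end{equation}
which suffices by Lemma \ref{L2}. Put $w=q^{3/4}$, $n=N/w^2\ge c$ and $L=\log N$. Theorem \ref{T1} and (\ref{trace}) give $0\le\nu-\Lambda\le Cw^{-2}$ and $\|\mathbf P\|\le Cw^{-2}$.

\paragraph{Coordinates.} Let $(\cdot,\cdot)_*$ be the inner product with weights $1/z_i^*$. Let $\mathbf m=(-K_B)^{-1}\mathbf 1$ be the column of mean residual service times, and put
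\[
\ell=\xi_B\mathbf m,\qquad \xi'=(0,\ \xi_T+y\alpha_T)\in\mathbb H,\qquad
X=\frac{(\ell^2+|u|_*^2)^{1/2}}w,\qquad Y=\frac{w|\xi'|_*}N .
\]
Since $\ell=u\mathbf m+yz_B^*\mathbf m$, we have $wX\asymp|u|+|y|\asymp|\xi-\xi'|$. Applying (\ref{HJ}) to the vector $\xi'$, which has $y=0$ and $u=0$, gives $|\xi'\mathbf P|\le C|\xi'|/N\le CY/w$. Therefore
\begin{equation}\label{Pb}
|\xi\mathbf P|\le C\frac{X+Y}w,\qquad\Phi(\xi')\le CnY^2,\qquad -CXY\le\Phi(\xi)-\Phi(\xi')\le C(XY+X^2).
\end{equation}

\paragraph{The local error.} Let $\Omega=\{X\le L^2,\ Y\le L\}$. On $\Omega$ the quantities $|\xi\mathbf P|$ and $|\zeta_T|$ are $O(L^2/w)$, while $|\zeta|$ and $|y|/Q$ are $O(L^2q^{-1/4})$. Taylor expansion gives
\[
\frac{\mathbf A\Psi_0}{\Psi_0}=-\zeta K\mathbf P\xi^{\top}+\tfrac12\xi\mathbf P\Sigma\mathbf P\xi^{\top}-\tfrac12\tr(\Sigma\mathbf P)-\kappa y^2+O(L^6q^{-7/4}).
\]
Now $\zeta-\zeta^0=-(y/Q)(\zeta^0_B,0)$, and (\ref{HJ}) shows that
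\[
|(\zeta_B^0,0)K\mathbf P\xi^{\top}|\le C\big(|\zeta_T||\xi\mathbf P|+|\xi\mathbf P|^2+\kappa y^2\big)\le CL^4w^{-2}.
\]
So $\zeta$ may be replaced by $\zeta^0$ within the same error. By (\ref{trace}) and (\ref{HJ}),
\begin{equation}\label{loc}
|(\mathbf A+\mathcal E)\Psi_0|\le CL^6q^{-7/4}\,\Psi_0\quad\hbox{on }\Omega .
\end{equation}
The matrix $\mathbf A$ need not be symmetrizable, so (\ref{loc}) does not by itself locate an eigenvalue. We shall pair it with the left Perron vector, and must show that the complement of $\Omega$ is negligible.

\paragraph{Lyapunov functions.} Let $J=q^{1/8}$, $\hat X=\min(X,J)$ and $\hat Y=\min(Y,J)$. Let $\psi(s)=J(\sqrt{J^2+s^2}-J)$, so that $\psi(X)\asymp X\hat X$ and $\psi'(X)\asymp\hat X$. Define
\[
\Psi_1=\exp\big[\epsilon^2\psi(X)+\epsilon n\psi(Y)\big],\qquad\Psi_2=\exp\big[\epsilon^2\psi(X)-\Phi(\xi')\big].
\]

\begin{lemma}\label{L3}
For a small fixed $\epsilon>0$ and all large $N$, we have $|\mathbf A\Psi_2|\le C\Psi_2$ everywhere, and
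\begin{align}
w^2\mathbf A\Psi_1&\le\big[C-c(\hat X^2+\hat Y^2)\big]\Psi_1&&\hbox{everywhere},\label{Ly1}\\
w^2\mathbf A\Psi_2&\le\big[C(1+Y^2)-c\hat X^2\big]\Psi_2&&\hbox{for }Y\le J.\label{Ly2}
\end{align}
\end{lemma}

\begin{proof}
A dot denotes the derivative along the drift $\zeta K$. Using $u\mathbf 1=y/q$, we find
\[
\dot\ell=-\frac y{qQ}+b\,\zeta_Tr_T,\qquad\dot u=\frac{uK_B}Q+(\zeta_Tr_T)\alpha_B-\dot y\,z_B^*,\qquad\dot\xi'_T=\zeta_T(K_T+r_T\alpha_T),
\]
where $|\dot y|\le C(|u|/Q+|\zeta_T|)$ and $\zeta_T=(\xi_T'-y\alpha_T)/N$. The generators $K$ and $K_T+r_T\alpha_T$ are irreducible, with invariant vectors $z^*$ and $z_T^*$. Their Dirichlet forms give
\[
(uK_B,u)_*\le-c|u|^2,\qquad\big(\xi'_T(K_T+r_T\alpha_T),\xi'_T\big)_*\le-c|\xi'|^2 .
\]
Since $(z_B^*,u)_*=y/q$, it follows that
\[
\ell\dot\ell+(\dot u,u)_*\le-c\frac{|u|^2}Q-c\frac{y^2}{qQ}+C\frac{|u||y|}{qQ}+CwX|\zeta_T| .
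\]
For large $q$ the third term is absorbed by the first two. Put $y_1=w|y|/N$, so that $w|\zeta_T|\le C(Y+y_1)$, and put $\Theta=(\hat X/X)|u|^2/Q$. Then
\begin{equation}\label{dr}
w^2\,\psi(X)\dot{}\le C\hat X(Y+y_1)-c\Theta,\qquad w^2n\,\psi(Y)\dot{}\le C\hat Yy_1-c\hat YY,
\end{equation}
and $w^2|\Phi(\xi')\dot{}\,|\le CY(Y+y_1)$.

We need two elementary bounds involving $\Upsilon=w^2U\ge c\min(y^2/w^2,|y|/\sqrt q)$:
\begin{equation}\label{el}
\Theta+\Upsilon\ge c\hat X^2,\qquad sy_1\le Cs\sqrt\Upsilon+Cq^{-1/8}\Upsilon\quad(0\le s\le J).
\end{equation}
For the first, if $|y|\ge|u|$ then $\Upsilon\ge c\min(X^2,Xq^{1/4})$. Otherwise $|u|\asymp wX$ and $Q\le q+CwX$, so that $\Theta\ge c\hat X\min(X\sqrt q,w)$. For the second, use $y_1\le C|y|/w$ and consider $|y|\le q$ and $|y|>q$ separately.

If a function $g$ of $\xi$ has bounded gradient and Hessian, then
\[
e^{-g}\mathcal Le^{g}\le\dot g+C\big(|\nabla g|^2+\sup\|\nabla^2g\|\big).
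\]
The functions $\psi(X)$, $n\psi(Y)$ and $\Phi(\xi')$ have gradients $O(\hat X/w)$, $O(\hat Y/w)$ and $O(Y/w)$, all of which are $O(1)$. Their Hessians are $O(w^{-2})$. This proves $|\mathbf A\Psi_2|\le C\Psi_2$. With (\ref{dr}) it also gives
\[
w^2\frac{\mathbf A\Psi_1}{\Psi_1}\le C-\Upsilon-c\epsilon^2\Theta-c\epsilon\hat YY
+C\big[\epsilon^2\hat XY+(\epsilon^2\hat X+\epsilon\hat Y)y_1+\epsilon^4\hat X^2+\epsilon^2\hat Y^2\big],
\]
with constants independent of $\epsilon\le1$. By (\ref{el}), the terms containing $y_1$ contribute at most $\Upsilon/2+C(\epsilon^4\hat X^2+\epsilon^2\hat Y^2)$, and $\Upsilon/2+c\epsilon^2\Theta\ge c\epsilon^2\hat X^2$. Also $\epsilon^2\hat XY\le\epsilon^{5/2}\hat X^2+\epsilon^{3/2}\hat YY$, as one checks separately for $Y\le J$ and $Y>J$. For small $\epsilon$ we obtain (\ref{Ly1}).

For $\Psi_2$ the terms arising from $\psi(Y)$ are replaced by $CY(Y+y_1)$. When $Y\le J$ this is at most $CY^2+\Upsilon/4$ by (\ref{el}), and (\ref{Ly2}) follows in the same way.
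\end{proof}

\paragraph{Localization.} Write $\langle\Psi\rangle$ for the sum of $\Psi$ against the positive left Perron vector of $\mathbf A$, normalized by $\langle\Psi_0\rangle=1$. A semicolon restricts the sum to a set. For every $\Psi\ge0$,
\begin{equation}\label{left}
\langle\mathbf A\Psi\rangle=-(\nu-\Lambda)\langle\Psi\rangle\ge-Cw^{-2}\langle\Psi\rangle .
\end{equation}
From (\ref{Ly1}) and (\ref{left}) we get $\langle(\hat X^2+\hat Y^2)\Psi_1\rangle\le C\langle\Psi_1\rangle$. By Markov's inequality, at least half of $\langle\Psi_1\rangle$ comes from a set $\{X,Y\le C\}$. On this set $\Psi_1\le e^{Cn}\Psi_0$ by (\ref{Pb}), so $\langle\Psi_1\rangle\le e^{Cn}$. For $Y>L$ we have $\Psi_1\ge e^{cnL^2}\max(1,\Psi_2)$. Hence
\begin{equation}\label{out}
\langle1+\Psi_2;\,Y>L\rangle\le e^{-cL^2}.
\end{equation}

Next, (\ref{Ly2}), (\ref{left}) and (\ref{out}) give
\[
\langle\hat X^2\Psi_2;\,Y\le L\rangle\le CL^2\langle\Psi_2;\,Y\le L\rangle+1 .
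\]
On $\{X\le CL,\,Y\le L\}$ we have $\Psi_2\le e^{CL^2}\Psi_0$ by (\ref{Pb}). Markov's inequality therefore gives $\langle\Psi_2\rangle\le e^{CL^2}$.

Consider a state with $X>L^2$ and $Y\le L$. By convexity of $\Phi$, its value at this state and at each neighbor is at least $\Phi(\xi')-CXL$. Also $\psi(X)\ge cXL^2$. So $\Psi_0+|\mathbf A\Psi_0|\le e^{-cL^4}\Psi_2$ at such states. For $Y>L$ we use $\Psi_0+|\mathbf A\Psi_0|\le C$ and (\ref{out}). Altogether,
\[
\langle\Psi_0+|\mathbf A\Psi_0|;\,\Omega^c\rangle\le e^{-cL^2},
\]
which is smaller than any power of $1/N$. Finally $\mathcal E-(\nu-\Lambda)=\langle(\mathbf A+\mathcal E)\Psi_0\rangle$, and (\ref{loc}) gives (\ref{goal}).

\subsection{Phase-type laws: $q\gg N^{2/3}$}

Subsection 4.1 gives $\nu-\Lambda\le\tilde\pi(U)\le(1+o(1))\kappa v$. By Lemma \ref{L2} we need only the matching lower bound. The stationary law of $\mathcal L$ is
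\[
\pi(x)\propto Q!\,N^{N-Q}\prod_i\frac{(z_i^*)^{x_i}}{x_i!}.
\]
Under it $Q$ has the law $\tilde\pi$, and given $Q$ the phases are independent with laws $\bar\alpha_B$ and $\bar\alpha_T$. Let $\pi'$ be given by the same formula, with the same constant, on states $x'$ with one customer fewer. Then $\pi(x)z_i(x)=z_i^*\pi'(x-e_i)$.

Let $\Psi>0$ be the right Perron vector of $\mathbf A$, with $\pi(\Psi^2)=1$. Then $\nu-\Lambda=\mathcal D+\pi(U\Psi^2)$, where
\begin{align*}
\mathcal D=-\pi(\Psi\mathcal L\Psi)&=\frac12\sum_{x'}\pi'(x')\sum_{i\ne j}z_i^*K_{ij}\big[\Psi(x'+e_i)-\Psi(x'+e_j)\big]^2\\
&\ge c\sum_{x'}\pi'(x')\sum_{i,j}\bar\alpha_{B,i}\,\bar\alpha_{T,j}\big[\Psi(x'+e_i)-\Psi(x'+e_j)\big]^2
\end{align*}
by irreducibility of $K$. Condition the last sum on $Q(x')=m$. The states $x'+e_i$ and $x'+e_j$ then have the laws $\pi(\cdot\,|\,Q=m+1)$ and $\pi(\cdot\,|\,Q=m)$, and $\pi'(Q=m)\asymp\tilde\pi(m)\lambda(m)$. With $\bar\Psi(m)=\pi(\Psi^2\,|\,Q=m)^{1/2}$, the triangle inequality in $L^2$ gives
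\[
\mathcal D\ge c\sum_m\tilde\pi(m)\lambda(m)\big[\bar\Psi(m+1)-\bar\Psi(m)\big]^2\ge\frac cv\operatorname{Var}_{\tilde\pi}\bar\Psi .
\]
The last step is the Poincar\'e inequality for the birth--death chain with rates $\lambda,\mu$. Its drift decreases by at least $1/v$ per step. A monotone coupling therefore contracts expected distances at that rate, so the spectral gap is at least $1/v$ (cf.\ \cite{CHEN}).

It follows that $\operatorname{Var}\bar\Psi\le C\kappa N^2\to0$, and so $\bar\Psi^2\to1$ in $L^1(\tilde\pi)$. Under $\tilde\pi$, the variable $N-Q$ is Poisson with mean $v$, restricted to $Q\ge1$ and weighted by $Q$. Since $N-v=q-v/q$ and $q\gg\sqrt v$, the variable $(Q-q)/\sqrt v$ is asymptotically standard normal. Thus $U/(\kappa v)$ converges in law to the square of a standard normal variable. Truncating it at a large level gives $\liminf\pi(U\Psi^2)/(\kappa v)\ge1$. This completes the proof of Theorem \ref{T2}.

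\subsection{The three cases of $\rho$}

We expand (\ref{Lam}) and (\ref{EE}). In each case the rescaled expression in (\ref{Lam}) converges locally uniformly to a strictly concave function with an interior maximum. By unimodality the maximizers converge. The first correction to $\Lambda$ is then the first correction to that expression, evaluated at the limiting maximizer. Limits of $\mathcal E$ follow by dominated convergence, using Lemma \ref{L2}.

\begin{proof}[Proof of Theorem \ref{T3}]
Here $\theta=\theta_*+O(N^{-1/2})$ and $\Lambda=\nu_*+c_1N^{-1/2}+O(N^{-1})$. Also $q\asymp\sqrt N$, so Theorem \ref{T1} gives the first two statements. For phase-type laws, and $\omega$ a fixed nonzero multiple of $\sqrt\kappa$, we have $q\omega\to0$, $N|\omega|\to\infty$ and $q^2|\omega|\to\infty$. Hence $\Xi(i\omega)\to\E\tilde B^2/(2b^2)$. By (\ref{int}), $\mathcal E\sim(2\kappa b/\E\tilde B^2)^{1/2}\sim c_2N^{-3/4}$.
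\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The case $t/N\to\infty$ follows from (\ref{two}). Let $t/N\to0$.

For the upper bound fix any $s\in(0,\eta)$ with $s>\rho(\varphi(s)-1)$. If $\V>t$, the initial work and the work arriving by time $t$ together exceed $t$. A customer who is thinking at time $0$ arrives by time $t$ with probability at most $\rho t/N$. Each return visit requires a full think time of at most $t$, which has probability $o(1)$. The work brought by a customer's return visits is thus bounded by an independent geometric sum whose moment generating function at $s$ tends to $1$. There are $k$ untagged jobs initially with probability at most $\rho^k$, and each residual has moment generating function $(\varphi(s)-1)/s<1/\rho$. Chernoff's bound now gives
\[
\Pr[\V>t]\le C_s\exp\big\{-st+\rho t(\varphi(s)-1+o(1))\big\},
\]
and we optimize over $s$.

For the lower bound we use the fact that removing jobs from the input of a PS queue can only shorten $\V$. Fix $\epsilon\in(0,1/2)$ and $N'$. Let $\V'$ be the sojourn time for population $N'$, exponential think times and intensity $\rho'=(1-2\epsilon)\rho$. The arrivals in that model are a thinning of a Poisson process of rate $\rho'$.

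In the original model condition on $Q(0)=m\le N'$, an event whose probability stays bounded away from zero. The first arrival times of the thinking customers are independent, with density $(1-o(1))\rho/N$ on $[0,t]$. Keep a Poisson number of these customers, with mean $(1-\epsilon)N$. This is possible except with probability $e^{-cN}$, and after thinning it yields a Poisson process of rate $\rho'$ on $[0,t]$. Hence
\[
\Pr[\V>t]\ge c\big(\Pr[\V'>t]-e^{-cN}\big),
\]
with $c$ depending on $\epsilon$ and $N'$. The term $e^{-cN}$ is negligible because $t=o(N)$. For exponential think times $\chi=\varphi-1$. We apply Theorem \ref{T3} to $\V'$, let $N'\to\infty$, and then let $\epsilon\to0$.
\end{proof}

For the remaining cases, expanding the cumulants in the definition of $\chi$ gives
\begin{equation}\label{chi}
\chi(\theta)=\theta+\frac{\sigma^2}2\theta^2+\chi_3\theta^3+o(\theta^3),\qquad\chi_3=\frac{k_B-k_T}6+\frac{\sigma^2\sigma_T^2}2 .
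\end{equation}
If only $\E T^k<\infty$, with $k=1$ or $2$, this holds up to $o(\theta^k)$. That suffices for the leading terms below.

\begin{proof}[Proof of Theorem \ref{T5}]
With $\theta=x/N$, the expression in (\ref{Lam}), multiplied by $N$, is
\[
(1-\rho)x+2\sqrt{\rho\eta x}+\frac1N\Big[-\frac{\rho\sigma^2x^2}2+\sqrt{\rho\eta x}\Big(\frac{\sigma^2x}2-\frac x\eta\Big)\Big]+o(N^{-1}).
\]
The leading part has maximum $\eta\rho/(\rho-1)$ at $x=\rho\eta/(\rho-1)^2$. There the bracket equals $-x^2[\sigma^2/2+(\rho-1)/\eta]$. Also $q\sim N(1-1/\rho)$, so $\Delta=O(N^{-2})$, and Theorem \ref{T1} gives the first statement. For phase-type laws $\mathcal E\sim\kappa v\sim x^2(\rho-1)/(\eta N^2)$. Adding this to $\Lambda$ gives (\ref{over}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
With $\theta=xN^{-1/3}$, the expression in (\ref{Lam}), multiplied by $N^{2/3}$, is
\[
-\gamma x-\frac{\sigma^2x^2}2+2\sqrt{\eta x}+N^{-1/3}\Big[-\frac{\gamma\sigma^2x^2}2-\chi_3x^3+\sqrt{\eta x}\Big(\gamma+\frac{\sigma^2x}2-\frac x\eta\Big)\Big]+o(N^{-1/3}).
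\]
The leading part has maximum $f(\gamma)$ at $x=\eta/A^2$, where the bracket equals $g_0$. Also $q\sim AN^{2/3}$, so $\Delta=O(N^{-1})$, and Theorem \ref{T1} gives the first statement. For phase-type laws we have $\kappa N^2\to\eta/A^3$, $a\to1$ and
\[
\Xi(i\omega/N)\to\frac{\E B^2}2+\frac{\E e^{-i\omega T}}{1-\E e^{-i\omega T}} .
\]
Hence $N\mathcal E\to g_1$.
\end{proof}

\section{Numerical studies}

For exponential laws $\Xi(s)=1+k/s$ with $k=a/\bar v$, so that $\mathcal E=\frac12(\sqrt{k^2+4\kappa a}-k)$. Table \ref{tab} compares $\Lambda$ and $\Lambda+\mathcal E$ with exact eigenvalues reported in \cite{ZK}. The last column is the expansion given there for the relevant case, with four, two and one terms for $\rho<1$, $\rho=1$ and $\rho>1$. The single formula $\Lambda+\mathcal E$ is within about one percent in all three cases already at $N=10$. For $\rho=4$ and $N=10$, the two terms in (\ref{over}) give $0.1314$.

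\begin{table}[ht]
\centering
\caption{The decay rate for exponential service and think times.}\label{tab}
\vspace{3mm}
\begin{tabular}{|c|c||c||c|c||c|}\hline
$\rho$&$N$&Exact&$\Lambda$&$\Lambda+\mathcal E$&Expansion in \cite{ZK}\\\hline
0.25&10&0.5041&0.4790&0.5029&0.4968\\\hline
0.25&100&0.3278&0.3213&0.3276&0.3271\\\hline
1&10&0.2573&0.2347&0.2545&0.2681\\\hline
4&10&0.1312&0.1266&0.1303&0.1333\\\hline
\end{tabular}
\end{table}

The effect of the think law can be large. With exponential service and $\rho=0.25$, the Poisson rate is $\nu_P=0.25$. Constant think times give $\nu_*=1-\rho+\rho\log\rho\approx0.403$.

\end{document}
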